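# Local Detection of Gaussian Signals in Noise: A Sharp Limit on Asymptotic Relative Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

The error exponent of reduced-complexity Bayesian detection is studied for a stationary Gaussian signal with bounded spectrum in white Gaussian noise. A detector is called local of width $\kappa$ if it thresholds a sum of arbitrary functions of groups of samples, each sample being grouped with at most $\kappa-1$ others on average. Banded-quadratic detectors of bandwidth $\kappa$ are examples. It is shown that the efficiency of such a detector, relative to the simple quadratic detector with its best threshold, is at most $\kappa$ at every signal-to-noise ratio (SNR). For integer $\kappa$ this constant cannot be lowered at any SNR. More strongly, no such detector has a better exponent than simple quadratic detection of the same signal sampled $\kappa$ times as densely in independent noise. For Gauss-Markov and triangularly correlated signals with SNR bounded away from zero, the best efficiency of integer width $\kappa$ relative to the optimal detector is $(9/8+o(1))(\kappa^2\lambda)^{1/6}$ as $\kappa^2\lambda\to0$, where $\lambda$ is a normalized ratio of SNR to correlation length.

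**Keywords:** Quadratic detector, error exponent, asymptotic relative efficiency (ARE), determinant inequality

## 1. INTRODUCTION

This paper concerns the limits of local processing for deciding between the equally likely hypotheses

$$
H_0:\ y_i=w_i,\qquad H_1:\ y_i=w_i+\theta s_i,\qquad i=1,\dots,n. \tag{1}
$$

The noise samples $w_i$ are independent $\mathcal N(0,1)$ variables. The signal $\{s_i\}$ is independent of the noise and is stationary Gaussian with mean zero, variance one and a known bounded spectrum $f_s$. The SNR is $\rho=\theta^2>0$, and we write $S=\rho f_s$.

When the samples belong to different sensors, every product $y_iy_j$ in a test statistic requires two observations to be brought together. The optimal detector generally uses all such products. The simple quadratic detector uses only $\sum_i y_i^2$, and the banded-quadratic detector adds the products with $|i-j|\le m$.

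Poor and Chang [1] studied the banded structure for weak signals. In that regime performance is governed by the deflection, and the gain over the simple quadratic detector is at most a sum of $2m+1$ squared correlation coefficients. Sung, Tong and Poor [2] compared the detectors at fixed SNR, taking the ratio of error exponents as the ARE. They concluded that the simple quadratic detector becomes fully efficient as the SNR grows with the spectrum fixed. They also found numerically that $m=1$ is nearly optimal for Gauss-Markov signals at 10 dB. Lee and Sung [3] later optimized the threshold of the simple quadratic detector. Exponents are also known for frequency-domain detectors [4] and for linearly compressed observations [5].

These works analyze particular structures. Here we bound the exponent of all local detectors, allowing nonlinear and time-varying processing and links between arbitrarily distant sensors. Theorem 4 shows that width $\kappa$ improves on the best simple quadratic detector by no more than $\kappa$-fold oversampling does, and hence by at most a factor $\kappa$. For integer widths the factor is sharp at every SNR. For the two signal models of [2] the bound is attained in the strong-correlation limit, where the gain is only $\kappa^{1/3}$. To our knowledge, neither a fixed-SNR bound of this kind nor these asymptotics were known, even for banded-quadratic detectors.

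The proof constructs two tilted laws with the same local marginals, an idea from zero-rate multiterminal testing [6, 7]. The main difficulty is to bound the cost of these tilts on an arbitrary graph. We do so through a trace inequality, which we derive from the determinant version of Sidorenko's conjecture proved by Csikvári and Szegedy [8].

Section 2 collects known results. Section 3 defines local detectors and proves the bound. Section 4 gives the examples that attain it, and Section 5 concludes.

## 2. Preliminaries

Write $\langle h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h(\omega)\,d\omega$, and let $\Sigma_n(h)$ be the $n\times n$ Toeplitz matrix with symbol $h$. A detector $\delta$ with average error probability $P_{e,n}$ has exponent $E(\delta)=\limsup_n-\frac1n\log P_{e,n}$. The ARE of $\delta_1$ relative to $\delta_2$ is $E(\delta_1)/E(\delta_2)$.

The spectrum enters through

$$
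L(u)=\langle\log(1+uS)\rangle,\qquad \ell(v)=L\Big(\frac v{1+v}\Big),\qquad u,v\ge0 .
$$

Both functions are increasing and concave, and both vanish at zero. For $0<\alpha<1$ and $\alpha-1<x<\alpha$, put

$$
\Phi_\alpha(x)=-\alpha\log\Big(1-\frac x\alpha\Big)-(1-\alpha)\log\Big(1+\frac x{1-\alpha}\Big)=\int_0^x\frac{z\,dz}{(\alpha-z)(1-\alpha+z)}. \tag{2}
$$

This is the binary relative entropy between $\alpha$ and $\alpha-x$, so it is nonnegative and jointly convex. Finally, let

$$
\psi(x)=x-\log(1+x),\qquad \Psi(K)=\operatorname{tr}K-n-\log\det K=2D\big(\mathcal N(0,K)\,\|\,\mathcal N(0,I)\big).
$$

**Theorem 1 (Grenander and Szegő [9]).** *If $F$ is continuous on $[0,\|S\|_\infty]$, then $\frac1n\operatorname{tr}F(\Sigma_n(S))\to\langle F(S)\rangle$.*

We also use the standard refinement

$$
\|F(\Sigma_n(S))-\Sigma_n(F(S))\|_{\mathrm F}^2=o(n) \tag{3}
$$

in the Frobenius norm. For polynomials it follows from $\|\Sigma_n(a)\Sigma_n(b)-\Sigma_n(ab)\|_{\mathrm F}^2\le\|a\|_\infty^2\sum_k\min(|k|,n)|\hat b_k|^2=o(n)$. Uniform approximation gives the general case.

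**Theorem 2 (Bryc and Dembo [10]; Sung, Tong and Poor [2]).** *The optimal detector has exponent*

$$
E_o=\tfrac12\max_{0\le\alpha\le1}\,[L(\alpha)-\alpha L(1)]. \tag{4}
$$

*Let $g\not\equiv0$ be a nonnegative cosine polynomial and let $\tau>0$. The detector that decides $H_1$ when $\frac12y^T\Sigma_n(g)y\ge n\tau$ has false alarm and miss exponents*

$$
\sup_{0<t_0<1/\max g}\big[t_0\tau+\tfrac12\langle\log(1-t_0g)\rangle\big],\qquad 
\sup_{t_1>0}\big[-t_1\tau+\tfrac12\langle\log(1+t_1g(1+S))\rangle\big].
$$

**Theorem 3 (Csikvári and Szegedy [8, Theorem 1.1]).** *Let $G$ be a graph with $e(G)$ edges and let $0\le r<1$. There is a positive definite matrix $C$ with unit diagonal such that $C_{ij}=r$ on every edge and $\det C\ge(1-r^2)^{e(G)}$.*

Lastly, let $W$ and $R$ be positive definite, with $R$ of unit diagonal, and let $\circ$ denote the entrywise product. The inequalities of Oppenheim and Schur [11] give

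$$
\Psi(W\circ R)\le\Psi(W),\qquad \|W\circ R\|\le\|R\|\max_iW_{ii}. \tag{5}
$$

## 3. Asymptotic Relative Efficiency

**Definition 1.** A *local detector* decides $H_1$ exactly when

$$
T_n(y)=\sum_{A\in\mathcal A_n}\varphi_{n,A}\big((y_i)_{i\in A}\big)\ge0, \tag{6}
$$

where $\mathcal A_n$ is a family of subsets of $\{1,\dots,n\}$ and the $\varphi_{n,A}$ are real-valued Borel functions. Its graph $G_n$ joins distinct indices that lie in a common $A$. For a constant $\kappa\ge1$, the detector has *width* $\kappa$ if

$$
N:=n+2e(G_n)\le\kappa n\quad\text{for all }n.
$$

The sets and functions may depend on $S$, and no moment condition is imposed. We call the $N$ matrix positions on the diagonal and on the edges the *pattern* of the graph.

The simple quadratic detector has width 1. The banded-quadratic detector has width $2m+1$, as does any sum of functions of $m+1$ consecutive samples. Any symmetric quadratic form with at most $(\kappa-1)n$ nonzero off-diagonal entries has width $\kappa$.

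### 3.1 Error Exponent and ARE

Let $E_\kappa(S)$ be the supremum of $E(\delta)$ over local detectors of width $\kappa$. Let $E_{b,m}(S)$ be the supremum over the detectors of Theorem 2 with $\deg g\le m$. These are the positive definite Toeplitz detectors of [2]. Then $E_{sq}=E_{b,0}$ is the exponent of the simple quadratic detector *with its best threshold*.

To evaluate $E_{b,m}$, choose $\tau$ to equalize the two brackets in Theorem 2. Put $\alpha=t_1/(t_0+t_1)$ and absorb the factor $t_0t_1/(t_0+t_1)$ into $g$. This gives

$$
E_{b,m}=\frac12\sup_{\substack{0\le g<\alpha<1\\ \deg g\le m}}\Big\langle(1-\alpha)\log\Big(1+\frac{Sg}{1-\alpha+g}\Big)-\Phi_\alpha(g)\Big\rangle. \tag{7}
$$

In particular $E_{sq}=B_1$, where

$$
B_\kappa(S)=\frac12\sup_{0\le x<\alpha<1}\Big[(1-\alpha)\,\ell\Big(\frac{\kappa x}{1-\alpha}\Big)-\kappa\Phi_\alpha(x)\Big]. \tag{8}
$$

Define $S^{(\kappa)}(\omega)=\kappa S(\kappa\omega)$ for $|\omega|\le\pi/\kappa$, and $S^{(\kappa)}(\omega)=0$ for $\pi/\kappa<|\omega|\le\pi$. This is the spectrum obtained by sampling the band-limited interpolation of the signal $\kappa$ times as densely. If each sample carries independent unit noise, the simple quadratic detector then has exponent $\kappa E_{sq}(S^{(\kappa)})$ per original sample.

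**Theorem 4.** *For every bounded spectrum, every SNR and every $\kappa\ge1$,*

$$
E_\kappa(S)\le B_\kappa(S)\le\kappa E_{sq}(S^{(\kappa)})\le\kappa E_{sq}(S). \tag{9}
$$

A simpler form of the bound will be useful. Let $\bar\alpha=\min(\alpha,\frac12)$. By (2),

$$
\Phi_\alpha(x)\ge\frac{x^2}{2\bar\alpha(1-\bar\alpha)},\qquad 0\le x<\alpha. \tag{10}
$$

By concavity of $\ell$, the first term in (8) does not decrease when $\alpha$ is replaced by $\bar\alpha$. Hence

$$
B_\kappa\le U_\kappa:=\frac12\sup_{0<\alpha\le1/2,\ v\ge0}(1-\alpha)\Big[\ell(v)-\frac{v^2}{2\alpha\kappa}\Big]. \tag{11}
$$

The proof of Theorem 4 rests on two lemmas.

### 3.2 A Trace Inequality

The first lemma compares the eigenvalues of a sparse matrix with its average entry on the pattern.

**Lemma 1.** *Let $0<\alpha<1$. Let $X$ be symmetric, zero outside the pattern of a graph $G$, and with eigenvalues in $(\alpha-1,\alpha)$. Suppose that $\bar x=\frac1N\sum_{i,j}X_{ij}>0$. Then for some $\alpha'\in(\bar x,\alpha]$,*

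$$
\operatorname{tr}\Phi_\alpha(X)\ge N\,\Phi_{\alpha'}(\bar x).
$$

*Proof:* Since $N\bar x=\mathbf 1^TX\mathbf 1<\alpha n$, we have $\bar x<\alpha$. We first show that

$$
\operatorname{tr}X^2\ge N\bar x^2,\qquad \operatorname{tr}\psi(-cX)\ge N\psi(-c\bar x)\quad\text{if }c>0,\ cX\prec I. \tag{12}
$$

The first inequality is Cauchy-Schwarz. For the second, take $C$ from Theorem 3 with $r=c\bar x\in(0,1)$. Put $t=r/(1-r)$ and $K=(1+t)C$. Then $K-I$ equals $t$ throughout the pattern. We have $-\log(1-r^2)=\psi(2t)-2\psi(t)\le2\psi(t)$, because $\psi(t)/t^2$ decreases. Thus

$$
\Psi(K)=n\psi(t)-\log\det C\le N\psi(t).
$$

The inequality $\log\det((I-cX)K)\le\operatorname{tr}((I-cX)K)-n$ now gives

$$
\operatorname{tr}\psi(-cX)\ge c\operatorname{tr}(X(K-I))-\Psi(K)\ge N(tr-\psi(t))=N\psi(-r).
$$

Next we construct a minorant of $\Phi_\alpha$. Let $p(z)=(\alpha-z)(1-\alpha+z)$, and for $z_1\in[0,\bar x]$ define

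$$
q(z)=p(z)+(z-z_1)(z-\bar x),\qquad \underline\Phi(x)=\int_0^x\frac{z\,dz}{q(z)}.
$$

The function $q$ is affine. It is positive on $(\alpha-1,\alpha)$, since $q\ge p$ outside $(z_1,\bar x)$. Moreover,

$$
(\Phi_\alpha-\underline\Phi)'(z)=\frac{z(z-z_1)(z-\bar x)}{p(z)q(z)}. \tag{13}
$$

The value of $\Phi_\alpha-\underline\Phi$ at $\bar x$ is therefore negative for $z_1=0$ and positive for $z_1=\bar x$. Choose $z_1$ to make it zero. The signs in (13) then show that $\Phi_\alpha\ge\underline\Phi$ on $(\alpha-1,\alpha)$, with equality at $0$ and $\bar x$.

If $q$ is nonincreasing, write $q(z)=q(0)(1-cz)$ with $c\ge0$. Then $cX\prec I$, and $\underline\Phi(x)$ is a positive multiple of $\psi(-cx)$, or of $x^2$ when $c=0$. The lemma follows from (12) with $\alpha'=\alpha$.

Suppose instead that $q$ is increasing. With $\chi(y)=1/(y(1-y))$, write

$$
r_\alpha(x):=\frac{\Phi_\alpha(x)}{x^2}=\int_0^1t\,\chi(\alpha-tx)\,dt .
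$$

For $x\le\bar x$,

$$
r_\alpha(x)\ge\int_0^1\frac{t\,dt}{q(tx)}\ge\int_0^1\frac{t\,dt}{q(t\bar x)}=r_\alpha(\bar x).
$$

For $\bar x<x<\alpha$, put $\beta=\alpha-\frac23(x-\bar x)\in(\bar x,\alpha)$. If $t$ has density $2t$ on $[0,1]$, then $\beta-t\bar x$ is obtained by contracting $\alpha-tx$ about its mean by the factor $\bar x/x$. Since $\chi$ is convex, $r_\alpha(x)\ge r_\beta(\bar x)$.

Let $\alpha'$ minimize $r_\beta(\bar x)$ over $\beta\in(\bar x,\alpha]$. A minimizer exists because $r_\beta(\bar x)\to\infty$ as $\beta\downarrow\bar x$. We have shown that $\Phi_\alpha(x)\ge r_{\alpha'}(\bar x)x^2$ for every $x$, and the first inequality in (12) completes the proof. ∎

### 3.3 Covariances That Agree on the Pattern

The second lemma shows that a local detector cannot separate, with exponentially small errors, two Gaussian laws that have the same local marginals.

**Lemma 2.** *Consider a local detector of width $\kappa$, and let $\Omega_0=\{T_n\ge0\}$ and $\Omega_1=\{T_n<0\}$. Let $Q_j=\mathcal N(0,K_j)$, where $K_0$ and $K_1$ agree on the pattern of $G_n$ and have eigenvalues in a fixed interval $[a,b]\subset(0,\infty)$. Then*

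$$
\max_{j=0,1}Q_j(\Omega_j)\ge e^{-o(n)}.
$$

*Proof:* Every $A\in\mathcal A_n$ is a clique, so $|A|\le k:=\lfloor\sqrt{\kappa n}\rfloor$. Represent $Q_j$ as the law of $U+Z$ with $U=U'+Z'$, where $U'\sim\mathcal N(0,K_j-aI)$ and $Z,Z'\sim\mathcal N(0,\frac a2I)$ are independent. Obtain $V$ by rounding each coordinate of $U$ to the nearest point of the finite grid $\mathcal Z=n^{-1}\mathbb Z\cap[-\log n,\log n]$.

The law of $(V_i)_{i\in A}$ does not depend on $j$. Hence, for each $z\in\mathbb R^n$, the mean $\mu(z)=\mathbb E\,T_n(V+z)$ is finite and does not depend on $j$. Fix $z$ and put $F(v)=T_n(v+z)-\mu(z)$ for $v\in\mathcal Z^n$.

For large $n$, the event $\max_i|U_i'|\le\log n$ has probability at least $\frac12$. Given such a $U'$, the vector $V$ has a product law $\nu$ in which each coordinate takes each grid value with probability at least $\beta=e^{-O(\log^2n)}$.

Expand $F$ in an orthonormal product basis of $L^2(\nu)$. Only products with at most $k$ nonconstant factors occur. In coordinate $i$, the squares of the nonconstant basis functions sum to $1/\nu_i(v_i)-1\le1/\beta$. By Cauchy-Schwarz,

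$$
\|F\|_\infty^2\le\Lambda\,\mathbb E_\nu F^2\le\Lambda\|F\|_\infty\mathbb E_\nu|F|,\qquad \Lambda=(1+n/\beta)^k=e^{O(\sqrt n\log^2n)}.
$$

Averaging over $U'$ gives $\mathbb E|F(V)|\ge\|F\|_\infty/(2\Lambda)$. Since $\mathbb EF(V)=0$, each of the events $F(V)\ge0$ and $F(V)\le0$ has probability at least $1/(4\Lambda)$, for either $j$.

Use the first event with $j=0$ when $\mu(z)\ge0$, and the second with $j=1$ when $\mu(z)<0$. Averaging over $Z$, we find an index $j$ for which

$$
\mathbb E\,\pi(V)\ge\frac1{8\Lambda},\qquad\text{where }\pi(v)=\Pr\{v+Z\in\Omega_j\}.
$$

It remains to undo the rounding. The distance from $U$ to the cube $[-\log n,\log n]^n$ is a 1-Lipschitz function with mean $o(1)$, and $\|V-U\|$ exceeds it by at most $n^{-1/2}$. Gaussian concentration gives

$$
\Pr\{\|V-U\|>n^{1/3}\}\le e^{-cn^{2/3}}=o(1/\Lambda)
$$

for some $c>0$. Cauchy-Schwarz for a Gaussian shift gives $\pi(V)^2\le\pi(U)e^{2\|V-U\|^2/a}$. Therefore, for large $n$,

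$$
Q_j(\Omega_j)=\mathbb E\,\pi(U)\ge(16\Lambda)^{-2}e^{-2n^{2/3}/a}. \qquad ∎
$$

### 3.4 Proof of Theorem 4

The function $\ell$ associated with $S^{(\kappa)}$ is $\ell^{(\kappa)}(v)=\kappa^{-1}L(\kappa v/(1+v))$. Monotonicity and concavity of $L$ give $\ell(\kappa v)\le\kappa\ell^{(\kappa)}(v)\le\kappa\ell(v)$. Substitution in (8) proves the last two inequalities of (9).

For the first inequality, fix a local detector of width $\kappa$ and write $B=B_\kappa(S)$.

*Step 1: Linearization.* The bracket in (8) is positive for small $x>0$, since $\ell'(0)=\rho$. Its first term is at most $\min\{\kappa\rho x,(1-\alpha)L(1)\}$, and $\Phi_\alpha(x)$ diverges on approaching the segment $0<x=\alpha<1$. The supremum is therefore attained at an interior point $(\alpha_*,x_*)$. Put

$$
v=\frac{\kappa x_*}{1-\alpha_*},\qquad \eta=\ell'(v)>0,\qquad \zeta=\ell(v)-v\eta\ge0 .
$$

Replacing $\ell$ by its tangent at $v$ produces a concave function of $(\alpha,x)$ with value $2B$ and zero gradient at $(\alpha_*,x_*)$. Hence

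$$
(1-\alpha)\zeta+\kappa\,[\eta x-\Phi_\alpha(x)]\le2B,\qquad 0\le x<\alpha<1. \tag{14}
$$

In particular $\zeta\le2B$.

*Step 2: Tilting the noise.* We claim that there are positive definite $W_0,W_1$ such that

$$
(W_0-W_1)_{ij}=\eta\ \text{ on the pattern},\qquad \max\{\Psi(W_0),\,n\zeta+\Psi(W_1)\}\le2nB. \tag{15}
$$

Minimize this maximum under the stated linear constraints. The pair $(I+\eta\mathbf 1\mathbf 1^T,I)$ is feasible and the sublevel sets are compact, so the minimum $\mathcal V$ is attained. The optimality conditions for this convex problem provide $\alpha\in[0,1]$ and a symmetric $X$, zero outside the pattern, with

$$
\alpha(I-W_0^{-1})=X=(1-\alpha)(W_1^{-1}-I),\qquad 
\mathcal V=\alpha\Psi(W_0)+(1-\alpha)(n\zeta+\Psi(W_1)).
$$

If $\alpha\in\{0,1\}$, then $X=0$ and $\mathcal V\le n\zeta\le 2nB$. Otherwise $W_0^{-1}=I-X/\alpha$ and $W_1^{-1}=I+X/(1-\alpha)$. The eigenvalues of $X$ then lie in $(\alpha-1,\alpha)$, and

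$$
\mathcal V=(1-\alpha)n\zeta+\operatorname{tr}(X(W_0-W_1))-\operatorname{tr}\Phi_\alpha(X)
=(1-\alpha)n\zeta+[\eta N\bar x-\operatorname{tr}\Phi_\alpha(X)].
$$

If the last bracket is nonpositive, again $\mathcal V\le2nB$. If it is positive, then $\bar x>0$. Lemma 1, the bound $N\le\kappa n$ and (14) give

$$
\mathcal V\le(1-\alpha')n\zeta+\kappa n\,[\eta\bar x-\Phi_{\alpha'}(\bar x)]\le2nB .
$$

*Step 3: Tilting the signal.* Put

$$
u=\frac v{1+v},\qquad h=\frac S{1+uS},\qquad \Gamma=\Sigma_n(S)\,(I+u\Sigma_n(S))^{-1}.
$$

Then $\eta=(1-u)^2\langle h\rangle$, and (3) gives $\sum_i(\Gamma_{ii}-\langle h\rangle)^2=o(n)$. Let $R$ be the correlation matrix of $\Gamma$. Its norm is bounded in $n$, because $\|\Gamma\|\le\|S\|_\infty$ and $\Gamma_{ii}\ge\rho/(1+\|S\|_\infty)$.

Fix $\varepsilon\in(0,1)$. By Hadamard's inequality,

$$
\sum_i\psi((W_0)_{ii}-1)\le\Psi(W_0)\le2nB.
$$

Hence there is a constant $b$, independent of $n$, such that all but $\varepsilon n$ indices satisfy $(W_0)_{ii}\le b$. Call these indices *good*. They also satisfy $(W_1)_{ii}\le b$.

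Form $\widehat W_j$ by keeping the good principal submatrix of $W_j\circ R$, replacing the other rows and columns by those of $I$, and adding $\varepsilon I$. By (5) and Fischer's determinant inequality, $\|\widehat W_j\|$ is bounded in $n$ and

$$
\Psi(\widehat W_j)\le\Psi(W_j)+\varepsilon n. \tag{16}
$$

Let $\Delta$ be diagonal, with entry $\sqrt{\eta/\Gamma_{ii}}$ at good indices and zero elsewhere. Then $\Delta\Gamma\Delta$ equals $\eta R$ on the good submatrix and vanishes elsewhere. By (15), the matrices

$$
K_0=\widehat W_0,\qquad K_1=\widehat W_1+\Delta\Gamma\Delta
$$

agree on the pattern. Their eigenvalues are at least $\varepsilon$ and are bounded in $n$, so Lemma 2 applies to $Q_j=\mathcal N(0,K_j)$.

*Step 4: Change of measure.* Let $P_j$ be the law of the observations under $H_j$. By (15) and (16), $2D(Q_0\|P_0)\le2nB+\varepsilon n$.

The law $P_1$ is generated by $\xi\sim\mathcal N(0,\Sigma_n(S))$ and $y\mid\xi\sim\mathcal N(\xi,I)$. The law $Q_1$ is generated by $\xi\sim\mathcal N(0,\Gamma)$ and $y\mid\xi\sim\mathcal N(\Delta\xi,\widehat W_1)$. The chain rule and data processing yield

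$$
2D(Q_1\|P_1)\le2D\big(\mathcal N(0,\Gamma)\,\|\,\mathcal N(0,\Sigma_n(S))\big)+\sum_i(1-\Delta_{ii})^2\Gamma_{ii}+\Psi(\widehat W_1).
$$

By Theorem 1, the first term is $n(L(u)-u\langle h\rangle)+o(n)$. The second is at most

$$
\sum_i(\sqrt{\Gamma_{ii}}-\sqrt\eta)^2+\varepsilon n\|S\|_\infty=nu^2\langle h\rangle+\varepsilon n\|S\|_\infty+o(n).
$$

Now $L(u)-u(1-u)\langle h\rangle=\zeta$. With (15) and (16), this shows that

$$
D(Q_j\|P_j)\le nB+\varepsilon n(1+\|S\|_\infty)+o(n),\qquad j=0,1.
$$

Under $Q_j$, the variable $\log(dQ_j/dP_j)$ is a constant plus a combination of $n$ independent $\chi_1^2$ variables with bounded coefficients. It exceeds its mean by $\varepsilon n$ with probability at most $e^{-cn}$, for some $c>0$. Therefore

$$
P_j(\Omega_j)\ge e^{-D(Q_j\|P_j)-\varepsilon n}\big(Q_j(\Omega_j)-e^{-cn}\big).
$$

Since $\Omega_j$ is the error event under $H_j$, Lemma 2 gives $E(\delta)\le B+\varepsilon(2+\|S\|_\infty)$. Letting $\varepsilon\to0$ proves the theorem. ∎

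## 4. Examples and Numerical Results

For integer $\kappa$, the *block detector* splits the samples into consecutive blocks of length $\kappa$ and applies the simple quadratic detector to the block sums divided by $\sqrt\kappa$. It has width $\kappa$. The noise in the normalized sums is white with unit variance. For $|\omega|\le\pi$ their signal spectrum is at least $(SF_\kappa)(\omega/\kappa)$, where

$$
F_\kappa(\omega)=\Big|\frac1\kappa\sum_{l=1}^{\kappa}e^{il\omega}\Big|^2\ge1-\frac{\kappa^2\omega^2}{12}.
$$

Apply the formula $E_{sq}=B_1$ to the sums. With its best threshold, the block detector has exponent at least

$$
\frac12\Big[\frac{1-\alpha}{2\pi}\int_{|\omega|\le\pi/\kappa}\log\Big(1+\frac{vSF_\kappa}{1+v}\Big)d\omega-\frac{\Phi_\alpha((1-\alpha)v)}\kappa\Big] \tag{17}
$$

whenever $0\le(1-\alpha)v<\alpha<1$.

We first treat families of spectra with a parameter $\lambda\to0$ that satisfy two conditions:

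- **(A)** $S(\omega)\le C\lambda/\omega^2$ for $0<|\omega|\le\pi$, with $C$ fixed.
- **(B)** $L(u)=(1+o(1))\sqrt{\lambda u}$ uniformly for $\sqrt\lambda\le u\le1$.

**Theorem 5.** *Under (A) and (B), $E_o\sim\sqrt\lambda/8$ and, uniformly in $\kappa\ge1$,*

$$
\frac{E_\kappa}{E_o}\le\Big(\frac98+o(1)\Big)(\kappa^2\lambda)^{1/6}. \tag{18}
$$

*If $\kappa$ is an integer, possibly depending on $\lambda$, and $\kappa^2\lambda\to0$, then (18) holds with equality and is attained by the block detector. In that case $E_\kappa/E_{sq}\sim\kappa^{1/3}$.*

*Proof:* By (B) and monotonicity, $L(u)\le(1+o(1))(\sqrt{\lambda u}+\lambda^{3/4})$ on $[0,1]$. Since $\max_\alpha(\sqrt\alpha-\alpha)=\frac14$, (4) and (B) give $E_o\sim\sqrt\lambda/8$. Direct maximization gives

$$
\frac12\max_{0<\alpha\le1/2,\ v\ge0}(1-\alpha)\Big[\sqrt{\lambda v}-\frac{v^2}{2\alpha\kappa}\Big]=\frac9{64}(\kappa\lambda^2)^{1/3}, \tag{19}
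$$

attained at $\alpha=\frac14$ and $v=\frac14(\kappa^2\lambda)^{1/3}$. As $\lambda^{3/4}=o(\lambda^{2/3})$, Theorem 4 and (11) prove (18).

Now let $\kappa^2\lambda\to0$, use these $\alpha$ and $v$ in (17), and put $u=v/(1+v)$. Then $v\to0$, and eventually $u\ge\sqrt\lambda$. By (A), the integral in (17), divided by $2\pi$, falls short of $L(u)$ by at most

$$
\int_{|\omega|\le\pi/\kappa}uS(1-F_\kappa)\,d\omega+\int_{\pi/\kappa<|\omega|\le\pi}uS\,d\omega=O(\kappa\lambda u)=o(\sqrt{\lambda u}).
$$

Also $\Phi_\alpha((1-\alpha)v)\sim(1-\alpha)v^2/(2\alpha)$. Thus (17) is asymptotic to (19). The last assertion follows by comparison with $\kappa=1$. ∎

In particular, an ARE of at least a fixed $r>0$ relative to the optimal detector requires width $\kappa\ge(1-o(1))(8r/9)^3\lambda^{-1/2}$, however the sensors are linked.

### 4.1 Gauss-Markov Signal

Let $\mathbb E\,s_0s_k=a^{|k|}$ with $0<a<1$. Then

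$$
S(\omega)=\frac{\lambda}{d^2+4\sin^2(\omega/2)},\qquad \lambda=\frac{\rho(1-a^2)}a,\qquad d=\frac{1-a}{\sqrt a}.
$$

**Proposition 1.** *For all $a$, $\rho$ and $\kappa$, $E_\kappa\le\frac9{64}(\kappa\lambda^2)^{1/3}$. If $\lambda\to0$ with $\rho$ bounded away from zero, then (A) and (B) hold.*

*Proof:* The identity $\langle\log(c^2+4\sin^2(\omega/2))\rangle=2\operatorname{arsinh}(c/2)$ for $c\ge0$ gives

$$
L(u)=2\operatorname{arsinh}\frac{\sqrt{d^2+\lambda u}}2-2\operatorname{arsinh}\frac d2\le\sqrt{\lambda u}. \tag{20}
$$

The first claim follows from Theorem 4, (11) and (19). Condition (A) follows from $|\sin(\omega/2)|\ge|\omega|/\pi$. Since $d\le\lambda/(2\rho)$, we have $d^2=o(\lambda u)$ uniformly for $u\ge\sqrt\lambda$, and (20) gives (B). ∎

Dividing the bound of Proposition 1 by $\frac12[L(\frac14)-\frac14L(1)]\le E_o$ gives the following upper bounds on $E_\kappa/E_o$ at 10 dB, rounded upward.

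| $1-a$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ | $10^{-6}$ |
|---|---|---|---|---|
| $\kappa=1$ | 0.60 | 0.41 | 0.28 | 0.19 |
| $\kappa=3$ | 0.87 | 0.58 | 0.40 | 0.27 |

The near-optimality of $m=1$ observed in [2] thus does not persist as $a\to1$, and no other detector of fixed width restores it. The decay is only a sixth root of $1-a$, which makes it easy to miss numerically.

### 4.2 Triangularly Correlated Signal

Let $\mathbb E\,s_0s_k=\max(0,1-|k|/M)$ for a positive integer $M$. Then

$$
S(\omega)=\frac\rho M\,\frac{\sin^2(M\omega/2)}{\sin^2(\omega/2)},\qquad\text{and we set}\quad\lambda=\frac{16\rho}{\pi^2M}.
$$

**Proposition 2.** *If $\lambda\to0$ with $\rho$ bounded away from zero, then (A) and (B) hold.*

*Proof:* Condition (A) follows as before. For (B), put $c=2\sqrt{u\rho/M}=\frac\pi2\sqrt{\lambda u}$. Uniformly for $\sqrt\lambda\le u\le1$, we have $c\to0$ and $Mc\to\infty$. The substitution $\omega=cx$ gives

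$$
L(u)=\frac c{2\pi}\int_{|x|\le\pi/c}\log\Big(1+\frac{c^2\sin^2(Mcx/2)}{4\sin^2(cx/2)}\Big)dx .
$$

The integrand is dominated by the integrable function $\log(1+\pi^2/(4x^2))$. On compact intervals away from zero, $c^2/(4\sin^2(cx/2))\to x^{-2}$ uniformly, while the phase $Mcx/2$ equidistributes. The integral therefore converges to

$$
\frac1\pi\int_0^\pi\!\int_{\mathbb R}\log\Big(1+\frac{\sin^2\phi}{x^2}\Big)dx\,d\phi=\frac1\pi\int_0^\pi2\pi\sin\phi\,d\phi=4 .
$$

Hence $L(u)\sim2c/\pi=\sqrt{\lambda u}$. ∎

### 4.3 Signal with a Two-Level Spectrum

The next example shows that the outer inequality in (9) is sharp even at high SNR.

**Proposition 3.** *For every $\rho>0$ and every positive integer $\kappa$, the supremum of $E_\kappa(S)/E_{sq}(S)$ over bounded spectra with $\langle S\rangle=\rho$ equals $\kappa$.*

*Proof:* Theorem 4 gives the upper bound. For small $p,t,q>0$, take

$$
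S=t\,\mathbb 1\{|\omega|\le\pi p\}+\frac{\rho-tp}q\,\mathbb 1\{|\omega|\le\pi q\}.
$$

Then $\ell(v)\le tpv+q\log(1+\rho/q)$, so (11) gives

$$
E_{sq}\le\frac{(tp)^2}{16}+\frac q2\log\Big(1+\frac\rho q\Big).
$$

In (17), discard the second component of $S$ and set $\alpha=\frac12$ and $v=\kappa tp/2$. As $t\to0$ with $p$ fixed, this gives, uniformly in $q$,

$$
E_\kappa\ge\frac{\kappa(tp)^2}{16}\Big(1-\frac{(\pi\kappa p)^2}6-o(1)\Big).
$$

Let $q\to0$, then $t\to0$, then $p\to0$. ∎

### 4.4 Banded Quadratic Detector

Finally, we determine the asymptotic value of the coefficient optimization that was carried out by grid search in [2]. Let $\gamma_m$ be the maximum of $g(0)^2/\langle g^2\rangle$ over nonzero, nonnegative cosine polynomials of degree at most $m$.

**Proposition 4.** *Under (A) and (B), for fixed $m$,*

$$
E_{b,m}\sim\frac9{64}(\gamma_m\lambda^2)^{1/3},\qquad \frac{E_{b,m}}{E_{2m+1}}\to\Big(\frac{\gamma_m}{2m+1}\Big)^{1/3}.
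$$

*The last limit is less than one for every $m\ge1$. It equals $(8/9)^{1/3}$ for $m=1$, and it tends to $0.954\ldots$ as $m\to\infty$.*

*Proof:* As a function of the value of $g$, the first term in (7) has derivative between $0$ and $S$. Since $g$ is even and $0\le g\le1$, Bernstein's inequality gives $|g(\omega)-g(0)|\le m^2\omega^2/2$. By (A), the average in (7) therefore equals

$$
(1-\alpha)\,\ell\Big(\frac{g(0)}{1-\alpha}\Big)-\langle\Phi_\alpha(g)\rangle+O(\lambda),
$$

uniformly in $\alpha$ and $g$. Using (10) and $\langle g^2\rangle\ge g(0)^2/\gamma_m$ as in the derivation of (11), we obtain $E_{b,m}\le U_{\gamma_m}+O(\lambda)$. This is bounded through (19) as in Theorem 5. For the matching lower bound, take $\alpha=\frac14$ and scale an extremal polynomial so that $g(0)=\frac3{16}(\gamma_m^2\lambda)^{1/3}$. Theorem 5 then gives the limit of the ratio.

Cauchy-Schwarz gives $\gamma_m\le2m+1$. Equality would force $g$ to be a multiple of the Dirichlet kernel, which changes sign for $m\ge1$. For $m=1$, maximizing over $g=1+c\cos\omega$ with $|c|\le1$ gives $\gamma_1=8/3$.

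By the Fejér-Riesz factorization, $\gamma_m$ is the maximum of $(\sum_l p_l)^4/\|p*p\|_2^2$ over nonzero real sequences $p_0,\dots,p_m$. Let $\mu$ be the infimum of $\|f*f\|_2^2$ over real functions on $[-\frac12,\frac12]$ with integral one. White [12, Theorem 1 and Corollary 3] proved that $0.57463<\mu<0.57465$, and that the discrete maximum is at most $(m+1)/\mu$ for large $m$.

Conversely, mollification does not increase $\|f*f\|_2$, so after a slight rescaling there are smooth near-minimizers $f$. Sampling them at $m+1$ equally spaced points gives $\liminf_m\gamma_m/(m+1)\ge1/\mu$. Thus $(\gamma_m/(2m+1))^{1/3}\to(2\mu)^{-1/3}=0.954\ldots$. ∎

## 5. Conclusions

We have bounded what local processing can add to simple quadratic detection of a stationary Gaussian signal with bounded spectrum in white Gaussian noise. Once the threshold of the simple quadratic detector is optimized, width $\kappa$ gains no more than $\kappa$-fold oversampling, and so gains at most a factor $\kappa$ in the error exponent. For integer widths this factor is sharp at every SNR.

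For Gauss-Markov and triangularly correlated signals at fixed SNR and fixed integer width, the best gain tends to $\kappa^{1/3}$ as the correlation length grows. Squaring block sums attains it. The positive definite Toeplitz banded detectors with $m\ge1$ fall slightly short.

The bound concerns thresholded sums of local terms and is not a lower bound on arithmetic complexity. A recursive filter evaluates the Gauss-Markov likelihood ratio in $O(n)$ operations [13]. Theorem 5 shows that its advantage over every detector of fixed width is unbounded.
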